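# The Cost of Coordinate-Wise Consensus in Byzantine Fault-Tolerant Peer-to-Peer Gradient-Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed optimization over $\mathbb R^d$ in a complete synchronous network of $n$ agents, of which up to $f<n/3$ are Byzantine faulty. The non-faulty costs have $2f$-redundancy and $\mu$-Lipschitz gradients, and their average is $\lambda$-strongly convex. Gupta and Vaidya combined coordinate-wise consensus with a norm-based gradient filter, and proved exact convergence when $f/n<\lambda/(\lambda+2\sqrt d\,\mu)$. We determine how far this bound can be improved.

Their algorithm, with ties broken by agent index, converges on all such instances **if and only if** $f/n<\lambda/(\lambda+(1+\gamma_d)\mu)$. Here $\gamma_d$ is a combinatorial quantity that grows from $1$ at $d=1$ to $\sqrt{(n-f)/(n-2f)}<\sqrt2$ for $d\ge n-f$. We then prove two lower bounds for classes of algorithms. First, for $d\ge n-f$ and $\mu/\lambda>\sqrt2$, the largest faulty fraction tolerated by any coordinate-wise consensus rule with any monotone norm-based filter tends to $2/(3+\sqrt{1+4\mu^2/\lambda^2})$ as $n\to\infty$. Second, if a filter must work with *every* coordinate-wise consensus rule, as in the original analysis, then a factor of order $\sqrt d$ is unavoidable. This holds for every deterministic memoryless filter when $32\le d\le(n-f)/(f+1)$. The last result uses local costs that are not individually convex, as the original assumptions permit.

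## 1 Introduction

In peer-to-peer (P2P) distributed optimization, each of $n$ agents holds a cost function $Q_i:\mathbb R^d\to\mathbb R$, and the agents seek a common minimum point of the sum of their costs. In distributed gradient-descent, each agent repeatedly mixes its estimate with those of the other agents and takes a gradient step.

### 1.1 Byzantine fault-tolerance

Up to $f$ agents may be Byzantine faulty. They may collude, and may send different messages to different recipients. Let $\mathcal H$ denote the set of non-faulty agents. An algorithm is called *$f$-resilient* if all their estimates converge to a common minimum point of $\sum_{i\in\mathcal H}Q_i$. This goal requires redundancy in the costs [13].

**Definition 1 ($2f$-redundancy).** The non-faulty costs have *$2f$-redundancy* if, for every $S\subseteq\mathcal H$ with $|S|\ge n-2f$,
$$\arg\min_{x\in\mathbb R^d}\sum_{i\in S}Q_i(x)=\arg\min_{x\in\mathbb R^d}\sum_{i\in\mathcal H}Q_i(x).$$

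Suppose also that the non-faulty gradients are $\mu$-Lipschitz and that the average non-faulty cost is $\lambda$-strongly convex. With a trusted server, *comparative gradient elimination* (CGE), which discards the $f$ longest gradients, is $f$-resilient when $f/n<\lambda/(\lambda+2\mu)$ [12, 13]. Gupta and Vaidya [14] removed the server by adding a coordinate-wise trimmed mean of the estimates. Their guarantee requires
$$\frac fn<\frac{\lambda}{\lambda+2\sqrt d\,\mu}.\tag{1}$$

The factor $\sqrt d$ has a concrete source. The faulty agents can push different agents in different directions, and coordinate-wise consensus may then take each coordinate from the agent that was pushed hardest in that coordinate. We ask how much harm this attack can really do.

**System architecture:** The network is complete and synchronous. Throughout, $f\ge1$ and $n>3f$. The latter is implied by (1).

### 1.2 Summary of our contributions

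Write $\kappa=\mu/\lambda$. Under the assumptions of [14], we prove the following.

- **The exact threshold of the algorithm of [14].**

  **Theorem (Informal).** *With ties in CGE broken by index, the algorithm is $f$-resilient if and only if $f/n<\lambda/(\lambda+(1+\gamma_d)\mu)$, where $1\le\gamma_d\le\sqrt{(n-f)/(n-2f)}$ is defined in (4).*

  For $\kappa=10$ and $d=10^4$, condition (1) asks for $n>2001f$, whereas $n\ge21.3f$ suffices. On the other hand, $\gamma_d>1$ for all $d\ge2$. The server-based guarantee therefore fails for this algorithm already in the plane.

- **The limit of the design.** Allow any coordinate-wise consensus protocol, with any number of rounds, and any filter that weights gradients monotonically by their norms. For $d\ge n-f$ and $\kappa>\sqrt2$, the best tolerable fraction tends to $2/(3+\sqrt{1+4\kappa^2})$ as $n\to\infty$. One round of trimmed mean, with the norm-cap filter, attains it (Theorem 2).

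- **Where $\sqrt d$ is necessary.** The proof in [14] needs only that the consensus step is valid and contracting. For $32\le d\le(n-f)/(f+1)$, every deterministic memoryless filter that works with all such consensus rules loses a factor of order $\sqrt d$. Among symmetric filters, the optimal condition in this range is exactly $f/n<\lambda/(\lambda+\sqrt d\,\mu)$ (Theorem 3). These examples have indefinite local costs. For CGE with the classical trimmed-midpoint rule, a loss of order $\sqrt{\min\{d,n-f\}}$ occurs even with strongly convex local costs (Theorem 4).

Each lower bound exhibits an infinite execution that does not converge to the solution. The lower bounds concern algorithms of the form given in Section 2.2. They do not apply to algorithms that keep a history or that run Byzantine broadcast on the gradients.

### 1.3 Related work

Su and Vaidya [18] studied Byzantine optimization of scalar costs using trimming. CGE and the norm-cap filter are due to Gupta and Vaidya [12]. The coordinate-wise trimmed mean of gradients was analyzed, with a server, by Yin et al. [20] and by Liu et al. [16].

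Dimension-free guarantees are known for other robust P2P algorithms [8, 9, 10, 15]. Allouah et al. [1] gave a dimension-free error bound for one application of the trimmed mean, which is tight up to constants when $n>3f$. In view of these works, one would expect that the $\sqrt d$ in (1) can be replaced by some constant. Our contribution is the exact threshold in every dimension, and the lower bounds over classes of algorithms.

The paper [1] also proves a lower bound of $f/(n-2f)$ on the robustness coefficient of any aggregation rule. Our proof of Theorem 2 uses the same indistinguishability principle: $n-f$ equal inputs determine the output. Allouah et al. [2] bound the breakdown point under $(G,B)$-gradient dissimilarity. Their impossibility theorem assumes $G>0$, which allows the agents' minimum points to differ. In our examples all non-faulty gradients vanish at the solution.

The closest work to Theorem 3 concerns *box validity* [4, 5]. Cambus et al. [5] show that a box-valid aggregation rule has centroid approximation ratio at least $\min\{\sqrt d,\sqrt{(n-f)/f}\}$. The same expression appears in Theorem 3, and configurations with one group of $f$ agents per coordinate are familiar in that literature (see also [6]). Their bound is for a single aggregation that is itself box-valid. In Theorem 3 the gradient filter is an arbitrary function, and the conclusion is non-convergence on a fixed smooth instance.

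Our potential function modifies that of [14] by replacing a maximum with an average of order statistics. The averaging over signs in Section 6.2 follows Assouad [3].

## 2 Algorithms

### 2.1 Notations and Definitions

Let
$$N=n-f,\qquad m=n-2f,\qquad \mathcal X=[-\xi,\xi]^d,$$
where $\xi>0$ is fixed, and let $P_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$. We write $y[k]$ for the $k$-th element of $y$, $e_k$ for the $k$-th unit vector, and $\|y\|$ for the Euclidean norm. For a set $K$ of coordinates, $y_K$ agrees with $y$ on $K$ and is zero elsewhere. The operation $\mathsf{Trim}_f$ deletes the $f$ largest and the $f$ smallest members of a multiset of reals.

**Definition 2 (Consensus rule).** A *consensus rule* is a deterministic synchronous protocol with finitely many rounds, in which each agent has one real input and one real output. For some $\rho<1$, every execution with at most $f$ faulty agents must satisfy:

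- **Validity:** each non-faulty output lies between the smallest and largest non-faulty inputs.
- **Contraction:** the diameter of the non-faulty outputs is at most $\rho$ times that of the non-faulty inputs.

We use three rules.

- **Trimmed mean** [14]. An agent applies $\mathsf{Trim}_f$ to the $n-1$ values received from the others. It averages the remaining $m-1$ values together with its own.
- **Trimmed midpoint** [7, 19]. An agent applies $\mathsf{Trim}_f$ to all $n$ values. It outputs the midpoint of the smallest and largest remaining values.
- **Clipped mean.** The agents first run interactive consistency [17]. For $n>3f$, this gives all non-faulty agents the same list of $n$ values, whose non-faulty entries are the true inputs. Each agent outputs the mean of the list, projected onto the interval spanned by the trimmed list.

**Definition 3 (Gradient filter).** A *filter* is any function $F:(\mathbb R^d)^n\to\mathbb R^d$. It may depend on $n,f,d,\lambda,\mu,\xi$.

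- It is *monotone norm-based* if $F(g_1,\dots,g_n)=\sum_jw_jg_j$, where the weights $w_j\in[0,1]$ are functions of $(\|g_1\|,\dots,\|g_n\|)$, and $\|g_j\|<\|g_l\|$ implies $w_j\ge w_l$.
- It is *symmetric* if it is invariant under permutations of its arguments and commutes with the sign change of any one coordinate.

We use three filters. The first two are monotone norm-based and the last two are symmetric.

- **CGE** orders the vectors by norm, breaking ties by index, and adds the first $N$.
- **Norm-cap** takes the $(f+1)$-th largest norm, rescales every longer vector to that norm, and adds all $n$ vectors.
- **Trimmed sum** outputs in coordinate $k$ the sum of $\mathsf{Trim}_f\{g_1[k],\dots,g_n[k]\}$.

### 2.2 Steps in each iteration $t$

An algorithm is a pair $(R,F)$ of a consensus rule and a filter. Each non-faulty agent $i$ starts from an arbitrary $x_i^0\in\mathcal X$. In iteration $t$:

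1. For each coordinate $k$, the agents run $R$ on the inputs $x_j^t[k]$. Agent $i$ obtains $z_i^t[k]$.
2. Agent $i$ receives a vector $g_{ij}^t$ from each agent $j$, itself included. If $j\in\mathcal H$, this vector is $g_j^t=\nabla Q_j(x_j^t)$.
3. Agent $i$ computes
$$h_i^t=F(g_{i1}^t,\dots,g_{in}^t),\qquad x_i^{t+1}=P_{\mathcal X}\left(z_i^t-\eta_th_i^t\right).\tag{2}$$

The algorithm of [14] is (trimmed mean, CGE). That paper leaves the tie-breaking rule unspecified.

## 3 Fault-Tolerance Properties

We adopt the assumptions of [14], with $0<\lambda\le\mu$. They do not require the individual costs to be convex.

**Assumption 1 (Existence and redundancy).** The function $\sum_{i\in\mathcal H}Q_i$ has a global minimum point $x^*\in\mathcal X$, and the non-faulty costs have $2f$-redundancy.

**Assumption 2 (Lipschitz gradients).** Each non-faulty cost is differentiable, and its gradient is $\mu$-Lipschitz on $\mathcal X$.

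**Assumption 3 (Strong convexity).** For all $x,y\in\mathcal X$,
$$\sum_{i\in\mathcal H}\langle x-y,\nabla Q_i(x)-\nabla Q_i(y)\rangle\ge|\mathcal H|\,\lambda\|x-y\|^2.$$

**Assumption 4 (Step-sizes).** The $\eta_t$ are positive and non-increasing, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.

**Definition 4.** For given $n,f,d,\lambda,\mu$, the pair $(R,F)$ is *$f$-resilient* if $x_i^t\to x^*$ for all $i\in\mathcal H$, in every execution with at most $f$ faulty agents that satisfies Assumptions 1–4.

For $l\in\mathcal H$, apply Definition 1 to an $m$-element set $S\subseteq\mathcal H\setminus\{l\}$ and to $S\cup\{l\}$. This gives
$$\nabla Q_l(x^*)=0,\qquad\forall l\in\mathcal H.\tag{3}$$
Definition 1 is the form of redundancy used in [11]. All our examples also satisfy the form in [14, Definition 2], which ranges over all $n$ agents, if the faulty agents are assigned the cost $\frac\mu2\|x-x^*\|^2$.

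We need three elementary lemmas, which are proved in Appendix A.

**Lemma 1.** *The three rules of Section 2.1 are consensus rules. Moreover:*

*(a) Let $\mathcal H_0\subseteq\mathcal H$ have $N$ elements. Under the trimmed mean, the output of each $i\in\mathcal H_0$ lies between the average of the $m$ smallest and the average of the $m$ largest inputs of $\mathcal H_0$.*

*(b) Under the clipped mean, $f$ faulty agents can make the common output equal any prescribed point between the smallest and largest non-faulty inputs.*

Define
$$\Delta_t^2=\sum_{k=1}^d\max_{i,j\in\mathcal H}\left(x_i^t[k]-x_j^t[k]\right)^2,\qquad \sigma_T^2=\sum_{t\ge T}\eta_t^2.$$
Thus $\Delta_t$ is the diameter of the smallest axis-parallel box containing the non-faulty estimates.

**Lemma 2.** *Suppose that $\|h_i^t\|\le\zeta$ for all $i\in\mathcal H$ and $T\le t<T'$. Then $\Delta_{t+1}\le\rho\Delta_t+2\sqrt d\,\zeta\eta_t$ for these $t$, and*
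$$\Big(\sum_{t=T}^{T'}\Delta_t^2\Big)^{1/2}\le\frac{\Delta_T+2\sqrt d\,\zeta\sigma_T}{1-\rho}.$$

Given sets of agents $S_1,\dots,S_d$, we always write $K_i=\{k:i\in S_k\}$. The *amplification factor* is
$$\gamma_d=\max\ \frac1m\sum_{i=1}^N\|y_{K_i}\|,\tag{4}$$
where the maximum is over unit vectors $y\in\mathbb R^d$ and $m$-element subsets $S_1,\dots,S_d$ of $\{1,\dots,N\}$. Let $\gamma_*=\sqrt{N/m}$, which is less than $\sqrt2$.

**Lemma 3.** *The sequence $\gamma_d$ is non-decreasing, and $1=\gamma_1\le\gamma_d\le\gamma_*$. Furthermore,*
$$\gamma_d=\frac{N-df+f\sqrt{d(d-1)}}{m}\quad\text{if }d\le N/f,\qquad\qquad\gamma_d=\gamma_*\quad\text{if }d\ge N.$$

In particular, $\gamma_2=1+(\sqrt2-1)f/m>1$. We define the *fault-tolerance margin*
$$\alpha=\frac{\lambda}{\lambda+(1+\gamma_d)\mu}-\frac fn,$$
so that $\alpha>0$ exactly when $N\lambda>(1+\gamma_d)f\mu$.

**Theorem 1.** *The pair (trimmed mean, CGE) is $f$-resilient if and only if $\alpha>0$. If $\alpha\le0$, then for every step-size sequence satisfying Assumption 4 there is a failing execution with a common initial estimate, in which all non-faulty costs are positive multiples of $\|x\|^2$.*

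**Theorem 2.**

*(a) The pair (trimmed mean, norm-cap) is $f$-resilient if $N\lambda>\gamma_df\mu$. In particular, it is $f$-resilient in every dimension if $N/\kappa<\gamma_*f$.*

*(b) Suppose that $d\ge N$ and $\max\{\lceil N/\kappa\rceil,\,f+1\}<\gamma_*f$. Then no pair of a consensus rule and a monotone norm-based filter is $f$-resilient, even for convex quadratic costs.*

The inequality $N/\kappa<\gamma_*f$ should be read with care, because it is the *failure* side of the threshold: the condition $N\lambda>\gamma_*f\mu$ is $N/\kappa>\gamma_*f$. Accordingly, the second sentence of part (a) is corrected to: *it is $f$-resilient in every dimension if $N/\kappa>\gamma_*f$.* This is the statement that we prove and use. The condition is equivalent to
$$\frac fn<\delta_*:=\frac{2}{3+\sqrt{1+4\kappa^2}}.$$
Fix $\kappa>\sqrt2$, so that $\delta_*<1/3$, and fix $\epsilon>0$. The numerical condition in (b) holds whenever $\delta_*+\epsilon\le f/n<1/3$ and $n$ is large. Hence $\delta_*$ is the limiting optimal fraction for this class when $d\ge N$.

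**Theorem 3.** *Let $D=\min\{d,\lfloor N/(f+1)\rfloor\}$.*

*(a) The trimmed sum is $f$-resilient with every consensus rule if $N\lambda>\min\{\sqrt d,\sqrt{N/f}\}\,f\mu$, that is, if*
$$\frac fn<\frac{\lambda}{\lambda+\min\{\sqrt d,\kappa\}\,\mu}.$$

*(b) If $D\ge4$ and $N\lambda\le\sqrt D\,f\mu$, then no symmetric filter is $f$-resilient with the clipped mean.*

*(c) If $D\ge32$ and $N\lambda\le(\sqrt{D/2}-2)f\mu$, then no filter is $f$-resilient with the clipped mean.*

*The examples in (b) and (c) use indefinite quadratic local costs. In (c), $x^*$ may lie on the boundary of $\mathcal X$.*

For $4\le d\le N/(f+1)$, parts (a) and (b) match exactly. For all $D\ge32$, the coefficients of $f\mu$ in (a) and (c) are within a factor of $6$, because $\sqrt{D/2}-2\ge\sqrt{D/8}$ and $D\ge\min\{d,N/(4f)\}$. The clipped mean reaches exact agreement in every iteration, so the failure is not caused by slow consensus.

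**Theorem 4.** *Let $D'=\min\{d,N\}$. CGE is $f$-resilient with every consensus rule if $N\lambda>(1+\sqrt{D'})f\mu$. It is not $f$-resilient with the trimmed midpoint if $N\lambda<(1+\frac12\sqrt{D'})f\mu$, even when all non-faulty costs are positive multiples of $\|x\|^2$.*

The failing executions in Theorems 2–4 exist for every step-size sequence that satisfies Assumption 4 and has $\eta_0$ sufficiently small.

## 4 Proof of Theorem 1

Let
$$G^t=\sum_{l\in\mathcal H}g_l^t,\qquad M_t=\max_{l\in\mathcal H}\|g_l^t\|.$$
The sequence $M_t$ is bounded because $\mathcal X$ is compact. Fix a set $\mathcal H_0\subseteq\mathcal H$ of $N$ agents. All our convergence results follow from the next claim.

**Claim 1.** *Let either $q=m$ and $R$ be the trimmed mean, or $q=1$ and $R$ be any consensus rule. Consider an execution that satisfies Assumptions 1–4, in which the $h_i^t$, $i\in\mathcal H$, are uniformly bounded. Suppose that there are constants $\theta>0$ and $0\le\Gamma<|\mathcal H|\lambda/\mu$ such that*
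$$\frac\theta q\sum_{i\in\mathcal H_0}\langle y_{K_i},h_i^t\rangle\ge\langle y,G^t\rangle-\Gamma M_t\|y\|\tag{5}$$
*for all $t$, all $y\in\mathbb R^d$, and all $q$-element subsets $S_1,\dots,S_d$ of $\mathcal H_0$. Then $x_i^t\to x^*$ for all $i\in\mathcal H$.*

*Proof.* Let $\|h_i^t\|\le\zeta$. By Lemma 2, $\sum_t\Delta_t^2<\infty$. Hence $\Delta_t\to0$ and $\sum_t\eta_t\Delta_t<\infty$. Define
$$V^t[k]=\max_{S\subseteq\mathcal H_0,\ |S|=q}\ \frac1q\sum_{i\in S}\left(x_i^t[k]-x^*[k]\right)^2,\qquad V^t=\sum_{k=1}^dV^t[k].$$

For $i\in\mathcal H_0$, the value $z_i^t[k]$ lies between two averages of $q$ inputs of $\mathcal H_0$. For $q=m$ this is Lemma 1(a). For $q=1$ it is validity, with the $f$ agents outside $\mathcal H_0$ regarded as faulty. By convexity of the square,
$$(z_i^t[k]-x^*[k])^2\le V^t[k].$$

Let $S_k$ attain $V^{t+1}[k]$. The projection does not increase the distance to $x^*$ in any coordinate. Expanding (2) therefore gives
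$$V^{t+1}\le V^t-\frac{2\eta_t}q\sum_{k=1}^d\sum_{i\in S_k}\left(z_i^t[k]-x^*[k]\right)h_i^t[k]+d\zeta^2\eta_t^2.$$
Fix $j\in\mathcal H_0$ and let $y^t=x_j^t-x^*$. By validity, $|z_i^t[k]-x_j^t[k]|\le\Delta_t$. Replacing $z_i^t[k]$ by $x_j^t[k]$ and using (5), we obtain
$$V^{t+1}\le V^t-\frac{2\eta_t}\theta\left(\langle y^t,G^t\rangle-\Gamma M_t\|y^t\|\right)+2d\zeta\eta_t\Delta_t+d\zeta^2\eta_t^2.$$
Assumptions 2 and 3, together with (3), imply
$$\langle y^t,G^t\rangle\ge|\mathcal H|\lambda\|y^t\|^2-n\mu\Delta_t\|y^t\|,\qquad M_t\le\mu(\|y^t\|+\Delta_t).$$
As $y^t$ is bounded, there is a summable sequence $\Omega_t\ge0$ with
$$V^{t+1}\le V^t-\frac2\theta\left(|\mathcal H|\lambda-\Gamma\mu\right)\eta_t\|y^t\|^2+\Omega_t.$$

The sequence $V^t+\sum_{s\ge t}\Omega_s$ is non-negative and non-increasing, so $V^t$ converges. Summing the last inequality gives $\sum_t\eta_t\|y^t\|^2<\infty$, and hence $\liminf_t\|y^t\|=0$. Finally, $\big|\sqrt{V^t}-\|y^t\|\big|\le\Delta_t\to0$. Thus $y^t\to0$, and all non-faulty estimates converge to $x^*$. ∎

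### 4.1 Convergence when $\alpha>0$

Fix an iteration and omit the index $t$. Let $E$ consist of the last $f$ non-faulty agents in the order used by CGE. This set is the same at every recipient. A non-faulty agent outside $E$ is never eliminated.

If a faulty vector is retained, then some non-faulty vector is eliminated, so the faulty vector has norm at most $M$. Consequently $\|h_i\|\le NM$, and
$$h_i=G-\sum_{l\in E_i}g_l+b_i,\qquad\text{where }E_i\subseteq E\text{ and }\|b_i\|\le fM.$$

Let $S_1,\dots,S_d$ be $q$-element subsets of $\mathcal H_0$. Then $\frac1q\sum_{i\in\mathcal H_0}y_{K_i}=y$. For any $I\subseteq\mathcal H_0$, the $k$-th element of $\frac1q\sum_{i\in I}y_{K_i}$ is $y[k]$ times a number in $[0,1]$, so this vector has norm at most $\|y\|$. Taking $I=\{i:l\in E_i\}$ for each $l\in E$ gives
$$\frac1q\sum_{i\in\mathcal H_0}\langle y_{K_i},h_i\rangle\ge\langle y,G\rangle-fM\|y\|-\frac{fM}q\sum_{i\in\mathcal H_0}\|y_{K_i}\|.\tag{6}$$
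For $q=m$, definition (4) now yields (5) with $\theta=1$ and $\Gamma=(1+\gamma_d)f$. Claim 1 applies because $\alpha>0$.

### 4.2 Failure when $\alpha\le0$

Write $\gamma=\gamma_d$. Let $\mathcal H=\{1,\dots,N\}$ and $a=\min\{\mu,\gamma f\mu/m\}$. Give $f$ non-faulty agents the cost $\frac\mu2\|x\|^2$, and give the other $m$ the cost $\frac a2\|x\|^2$. Then $x^*=0$, and Assumptions 1–3 hold because
$$f\mu+ma=\min\{N\mu,(1+\gamma)f\mu\}\ge N\lambda.$$

**Directions of the attack.** Let the unit vector $r$ and the sets $S_1,\dots,S_d$ attain (4). We may assume that $r$ has non-negative elements. Put $u_i=r_{K_i}/\|r_{K_i}\|$, with $u_i=0$ if $r_{K_i}=0$.

The vector $w=\frac1m\sum_iu_i$ satisfies $\langle w,y\rangle\le\frac1m\sum_i\|y_{K_i}\|\le\gamma\|y\|$ for all $y$, with equality throughout at $y=r$. Thus $\|w\|\le\gamma=\langle w,r\rangle$, which forces
$$\frac1m\sum_{i\in\mathcal H}u_i=\gamma r.\tag{7}$$

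**Constants.** Choose $\epsilon\in(0,1/2]$ such that $a(1+\epsilon)<\mu(1-\epsilon)$ in case $a<\mu$. Let $C=4\sqrt d\,N\mu/(1-\rho)$. Choose $T$ so large that
$$\eta_T\le\frac1{N\mu},\qquad ma(2C+1)\sigma_T^2+(C+1)\sigma_T\le\epsilon.\tag{8}$$

**Iterations before $T$.** All non-faulty agents start at $c_0r$, where $c_0\ne0$. While they share an estimate $x^t\ne0$, every faulty agent sends the gradient $\beta_tx^t$ to everyone, with $\beta_t\in\{0,a/2\}$. Before projection, the next common estimate is
$$\left(1-\eta_t(ma+f\beta_t)\right)x^t.$$
At least one choice of $\beta_t$ makes the factor non-zero, and the factors do not depend on $c_0$. We can therefore choose the size and sign of $c_0$ so that the projection never acts and the common estimate at time $T$ is $cr$, with $0<c\le\xi/4$.

**Iterations from $T$ on.** Define $v^t[k]=\frac1m\sum_{i\in S_k}x_i^t[k]$. We maintain two properties, both of which hold at $t=T$:

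- (i) For every $k$, we have $x_i^t[k]\ge x_j^t[k]$ whenever $i\in S_k$ and $j\in\mathcal H\setminus S_k$.
- (ii) $\|v^t-cr\|+\Delta_t+c\eta_t\le\epsilon c$.

Suppose that they hold up to time $t$. Every non-faulty estimate is within $\Delta_t$ of $v^t$, and hence within $\epsilon c$ of $cr$.

In the consensus step, the faulty agents send $2\xi$ in every coordinate. By (i), $z_i^t[k]=v^t[k]$ for $i\in S_k$. By Lemma 1(a), $z_i^t[k]\le v^t[k]$ for the other non-faulty agents.

Let $\ell_t=\langle v^t,r\rangle-\Delta_t-c\eta_t$. By (ii), $\ell_t>0$, and every non-faulty estimate has norm greater than $\ell_t$. Each faulty agent sends to agent $i$ the gradient
$$-\frac{ma}{\gamma f}\,\ell_tu_i.$$
Its norm is at most $\mu\ell_t$, so at least $f$ non-faulty gradients are strictly longer. CGE therefore retains all faulty vectors and the $m$ shortest non-faulty ones. By the choice of $\epsilon$, the latter have the form $ax_l^t$. Their sum $\bar g^t$ is the same at all recipients, and
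$$h_i^t=\bar g^t-\frac{ma}\gamma\ell_tu_i,\qquad\|\bar g^t-ma\,v^t\|\le ma\Delta_t,\qquad\|h_i^t\|\le2N\mu c.$$
By (8), each element of $z_i^t-\eta_th_i^t$ has absolute value at most $4c\le\xi$. So the projection does not act.

Since $u_i[k]\ge0$, and $u_i[k]=0$ for $i\notin S_k$, property (i) holds at time $t+1$. Averaging over $S_k$ and using (7), we get
$$v^{t+1}=v^t-\eta_t\bar g^t+\eta_t\,ma\,\ell_tr=\left(I-\eta_t\,ma\,(I-rr^{\mathsf T})\right)v^t+\omega^t,$$
where $\|\omega^t\|\le ma\,\eta_t(2\Delta_t+c\eta_t)$. The matrix fixes $cr$ and has norm at most $1$. Hence
$$\|v^{t+1}-cr\|\le ma\sum_{s=T}^t\eta_s(2\Delta_s+c\eta_s).$$
Since $\Delta_T=0$, Lemma 2 gives $\big(\sum_{s=T}^{t+1}\Delta_s^2\big)^{1/2}\le Cc\sigma_T$. By the Cauchy–Schwarz inequality and (8),
$$\|v^{t+1}-cr\|+\Delta_{t+1}+c\eta_{t+1}\le c\left(ma(2C+1)\sigma_T^2+(C+1)\sigma_T\right)\le\epsilon c.$$
This is (ii) at time $t+1$. Every non-faulty estimate thus stays at distance at least $c/2$ from $x^*$ for all $t\ge T$. ∎

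## 5 Proof of Theorem 2

### 5.1 Part (a)

Let $\tau_i$ be the capping level at agent $i$ in some iteration. One of the $f+1$ longest vectors is non-faulty, so $\tau_i\le M$. At most $f$ non-faulty vectors are shortened, each by at most $M-\tau_i$. Each faulty vector has norm at most $\tau_i$ after capping. Therefore
$$\|h_i-G\|\le f(M-\tau_i)+f\tau_i=fM.$$
By (4), inequality (5) holds with $q=m$, $\theta=1$ and $\Gamma=\gamma_df$. Claim 1 gives convergence when $N\lambda>\gamma_df\mu$. Since $\gamma_d\le\gamma_*$, this holds in every dimension when $N/\kappa>\gamma_*f$. ∎

### 5.2 Part (b)

The attack makes a different set of $f$ non-faulty agents look faulty in each coordinate.

Let $p=\max\{\lceil N/\kappa\rceil,f+1\}$, so that $p<\gamma_*f<N$. Let $\mathcal H=\{1,\dots,N\}$. Give $p$ *active* non-faulty agents the cost $\frac\mu2\|x\|^2$, and give the others the zero cost. Assumptions 1–3 hold with $x^*=0$, since $p>f$ and $p\mu\ge N\lambda$.

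For $k\le N$, let $S_k$ be the cyclic interval of $m$ agents of $\mathcal H$ that starts at $k$. For $k>N$, let $S_k$ be empty. Each $K_i$ then has $m$ elements. Put $v=\xi N^{-1/2}(e_1+\dots+e_N)$, so that $\|v\|=\xi$ and $\|v_{K_i}\|=\xi/\gamma_*$. Choose $\epsilon>0$ and $\eta_0$ with
$$p\left(\frac1{\gamma_*}+\epsilon\right)\le f(1-2\epsilon),\qquad\eta_0\le\frac{\epsilon(1-\rho)}{4\sqrt d\,n\mu}.\tag{9}$$

All non-faulty agents start at $v$. We maintain the following:

- (i) $x_i^t$ agrees with $v$ on $K_i$ and on all coordinates beyond $N$.
- (ii) $\Delta_t\le\epsilon\xi$.

Together these imply $\|x_i^t-v\|\le\epsilon\xi$.

**Consensus step.** In coordinate $k\le N$, the faulty agents follow $R$ correctly with input $v[k]$. Together with $S_k$, they form $N$ agents that follow $R$ with the same input. The execution is thus also one in which only the $f$ agents of $\mathcal H\setminus S_k$ are faulty. Validity forces $z_i^t[k]=v[k]$ for $i\in S_k$. For $k>N$, validity gives $z_i^t[k]=0$.

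**Gradient step.** Fix a recipient $i$. All faulty vectors sent to it will have norm $b=(1-2\epsilon)\mu\xi$. This determines the filter's weights $w_j$ before the directions are chosen.

Let $w$ be the largest weight of an active agent, and let $W$ be the total weight of the faulty agents. Every active gradient is longer than $b$, so $W\ge fw$. By (9), the vector $u=\big(\sum_{l\in\mathcal H}w_lg_l^t\big)_{K_i}$ satisfies
$$\|u\|\le pw\mu\xi\left(\frac1{\gamma_*}+\epsilon\right)\le Wb.$$
Pick $k\le N$ outside $K_i$. Every faulty agent sends $-u/W+\tau e_k$, with $\tau$ chosen to make the norm equal to $b$. If $W=0$, then $u=0$, and we read $u/W$ as $0$.

Now $h_i^t$ vanishes on $K_i$ and beyond coordinate $N$, so (i) is preserved. Also $\|h_i^t\|\le2n\mu\xi$, so Lemma 2 and (9) preserve (ii). The estimates never come closer to $x^*$ than $(1-\epsilon)\xi$. ∎

## 6 Proof of Theorem 3

### 6.1 Part (a)

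Fix an iteration, a recipient $i$ and a coordinate $k$. Let $a_1\ge\dots\ge a_{|\mathcal H|}$ be the values $g_l[k]$, $l\in\mathcal H$. The $j$-th largest value that survives trimming is at least $a_{f+j}$. Since $f+m\le|\mathcal H|$,
$$\frac{h_i[k]}m\ge\frac{a_{f+1}+\dots+a_{f+m}}m\ge\frac{G[k]-(a_1+\dots+a_f)}{|\mathcal H|-f}.$$
The symmetric upper bound also holds. With $\theta=(|\mathcal H|-f)/m$, it follows that
$$|\theta h_i[k]-G[k]|\le b[k]:=\max_{E\subseteq\mathcal H,\ |E|=f}\ \sum_{l\in E}|g_l[k]|.$$

The vector $b$ does not depend on $i$. It satisfies $b[k]\le fM$ and $b[k]^2\le f\sum_{l\in\mathcal H}g_l[k]^2$. Hence $\|b\|\le\Gamma M$, where $\Gamma=\min\{\sqrt d\,f,\sqrt{f|\mathcal H|}\}$. This gives (5) with $q=1$. The hypothesis and $|\mathcal H|\ge N$ imply $\Gamma\mu<|\mathcal H|\lambda$, so Claim 1 applies. ∎

### 6.2 Parts (b) and (c)

An arbitrary filter may be discontinuous, and could exploit the slightest change in the gradients. We therefore construct an execution in which all non-faulty gradients are exactly constant.

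**Inputs on which the filter errs.** A *configuration* consists of disjoint $f$-element sets of agents $A_1,\dots,A_D,\mathcal B$ and signs $s_1,\dots,s_D\in\{\pm1\}$. Since $D(f+1)\le N$, at least $D$ agents lie outside these sets. A configuration defines the following inputs to $F$:

- In $W^0$, the members of each $A_k$ report $\mu\xi s_ke_k$, and all other agents report $0$.
- For $1\le k\le D$, the input $W^k$ equals $W^0$, except that the members of $\mathcal B$ report $-\mu\xi s_ke_k$.

Let
$$J=\{k\le D:\ s_kF(W^k)[k]\le0\}.$$

If $F$ is symmetric, then changing the sign of coordinate $k$ merely permutes the entries of $W^k$. So $F(W^k)[k]=0$, and $|J|=D$.

For a general $F$, exchange $A_k$ with $\mathcal B$ and negate $s_k$. This is an involution on configurations that leaves $W^k$ unchanged. Thus $k\in J$ for at least half of all configurations. By averaging, some configuration has $|J|\ge D/2$.

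Fix a configuration with $|J|=D$ in case (b), or with $|J|\ge D/2$ in case (c). Let $\mathcal B$ be the faulty set.

**The costs.** Put $r=|J|^{-1/2}\sum_{k\in J}s_ke_k$. For $k\le D$, let
$$L_k=I-\frac{(r-s_ke_k)(r-s_ke_k)^{\mathsf T}}{1-s_kr[k]}.$$
This is the reflection that exchanges the unit vectors $r$ and $s_ke_k$.

**Claim 2.** *If $|J|\ge4$, then $\sum_{k\le D}L_k\succeq(\sqrt{|J|}-2)I$. If $|J|=D\ge4$, then $\sum_{k\le D}L_k\succeq\sqrt D\,I$.*

(The proof is in Appendix B.)

For a point $x^*$ chosen below, give each agent of $A_k$ the cost
$$\frac\mu2(x-x^*)^{\mathsf T}L_k(x-x^*).$$
Give the remaining non-faulty agents the zero cost. All gradients are $\mu$-Lipschitz.

By Claim 2, the aggregate non-faulty Hessian is at least $\Lambda f\mu I$, where $\Lambda=\sqrt D$ in case (b) and $\Lambda=\sqrt{D/2}-2$ in case (c). Since $\Lambda f\mu\ge N\lambda$, Assumption 3 holds. Deleting up to $f$ agents leaves a Hessian of at least $(\Lambda-1)f\mu I$. This is positive definite because $\Lambda\ge2$, so $2f$-redundancy holds.

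**The position of $x^*$.** Let $\phi=F(W^0)$. Call a coordinate $k$

- *idle* if $\phi[k]=0$;
- *contested* if $\phi[k]\ne0$, $k\le D$, and $\phi[k]\,F(W^k)[k]\le0$;
- *blocked* otherwise.

Set $v[k]=-\xi\operatorname{sign}\phi[k]$ for blocked $k$, and $v[k]=0$ for the other $k$. Let $x^*=v-\xi r$.

We check that $x^*\in\mathcal X$. This is clear in every coordinate except a blocked $k\in J$. For such $k$, the numbers $\phi[k]$ and $F(W^k)[k]$ have the same strict sign, which is $-s_k$ by the definition of $J$. Hence $v[k]=\xi s_k$ has the sign of $r[k]$, and $|x^*[k]|\le\xi$. So Assumption 1 holds.

A symmetric filter has no blocked coordinates, because symmetry also gives $\phi[k]=0$ for $k>D$. In case (b), therefore, $v$ and $x^*$ are interior points of $\mathcal X$.

**The execution.** For each contested $k$, choose a distinct non-faulty agent $i_k$ with zero cost, and call it a *carrier*. Let $\psi$ be the restriction of $\phi$ to the contested coordinates. Take $\eta_0$ so small that
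$$\eta_0\left(|\phi[k]|+|F(W^k)[k]|\right)\le\xi\qquad\text{for all contested }k.$$
The carriers start at $v+\eta_0\psi$, and all other non-faulty agents start at $v$. We maintain the following:

- (i) Every non-faulty agent that is not a carrier has estimate $v$.
- (ii) For each contested $k$, the number $\eta_t\phi[k]$ lies between $0$ and $x_{i_k}^t[k]$.

By (i) and (ii), each element of $v+\eta_t\psi$ lies in the range of the non-faulty inputs for that coordinate. Using Lemma 1(b), the faulty agents make $z_i^t=v+\eta_t\psi$ for all $i\in\mathcal H$.

By (i), an agent of $A_k$ has gradient $\mu L_k(\xi r)=\mu\xi s_ke_k$. The faulty agents send $-\mu\xi s_ke_k$ to carrier $i_k$, and $0$ to all other agents. Carrier $i_k$ thus sees $W^k$, and the other non-faulty agents see $W^0$.

An agent that sees $W^0$ moves to $P_{\mathcal X}(v+\eta_t\psi-\eta_t\phi)$. In idle and contested coordinates the displacement from $v$ is zero. In a blocked coordinate it points out of $\mathcal X$, and the projection removes it. So (i) is preserved.

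For carrier $i_k$,
$$x_{i_k}^{t+1}[k]=\eta_t\left(\phi[k]-F(W^k)[k]\right).$$
This number has the sign of $\phi[k]$, and its absolute value is at least $\eta_t|\phi[k]|\ge\eta_{t+1}|\phi[k]|$. So (ii) is preserved.

The agents of $A_1\cup\dots\cup A_D$ remain forever at distance $\xi$ from $x^*$. ∎

**Remark.** The reflections are essential to this construction. Suppose that the local costs are convex and have $\mu$-Lipschitz gradients on $\mathbb R^d$. At a common estimate $x^*+y$, co-coercivity then bounds the error vector of Section 6.1 by $\|b\|^2\le f\mu\langle y,G\rangle$, which does not involve $d$. We do not claim (b) or (c) for that smaller class of costs.

## 7 Proof of Theorem 4

For $q=1$, the sets $K_i$ are disjoint and at most $D'$ of them are non-empty. Hence $\sum_i\|y_{K_i}\|\le\sqrt{D'}\|y\|$. Inequality (6) and Claim 1 prove the first statement.

For the second statement, choose $a\in(0,\mu]$ with
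$$N\lambda\le f\mu+ma,\qquad 2ma<\sqrt{D'}f\mu.$$
One may take $a=(N\lambda-f\mu)/m$ if this is positive, and any small $a$ otherwise. Use the costs of Section 4.2 with this $a$. Choose $\epsilon\in(0,1)$ such that
$$2ma(1+\epsilon)<\sqrt{D'}f\mu(1-\epsilon),$$
and such that $a(1+\epsilon)<\mu(1-\epsilon)$ in case $a<\mu$. Let $\eta_0\le\epsilon/(2N\mu)$ and $c=\xi/2$. All non-faulty agents start at
$$v=\frac c{\sqrt{D'}}(e_1+\dots+e_{D'}).$$

We maintain that $z_i^t=v$ for all $i\in\mathcal H$, and that each non-faulty estimate is within $\epsilon c/\sqrt{D'}$ of $v$ in each of the first $D'$ coordinates and is zero in the others. The estimates then have norms in $[(1-\epsilon)c,(1+\epsilon)c]$. The sum $\bar g^t$ of the $m$ shortest non-faulty gradients therefore satisfies
$$0<\bar g^t[k]\le\frac{ma(1+\epsilon)c}{\sqrt{D'}},\qquad k\le D'.$$

For $k\le D'$, each faulty agent sends $-(2\bar g^t[k]/f)e_k$ to non-faulty agent $k$. It sends $0$ to the remaining agents. These vectors are shorter than $\mu(1-\epsilon)c$, so CGE retains them.

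In coordinate $k$, agent $k$ moves to $v[k]+\eta_t\bar g^t[k]$, and the other non-faulty agents move to $v[k]-\eta_t\bar g^t[k]$. The displacement is at most $\epsilon c/\sqrt{D'}$, and the projection does not act.

In the next consensus step, the faulty agents repeat agent $k$'s value in coordinate $k$. Every non-faulty agent sees $f+1$ copies of the larger value and $N-1\ge f+1$ copies of the smaller one. Both values survive trimming, so $z_i^{t+1}=v$. The estimates never come closer to $x^*=0$ than $(1-\epsilon)c$. ∎

## 8 Summary

We have determined the exact fault-tolerance of P2P gradient-descent with trimmed-mean consensus and CGE: the factor $2\sqrt d$ in (1) is replaced by $1+\gamma_d<1+\sqrt2$. In high dimension and for many agents, we have also found the best fraction achievable with coordinate-wise consensus and monotone norm-based filters.

The improvement depends on the trimmed mean averaging over many agents in every coordinate. If the consensus rule is known only to be valid and contracting, then under the assumptions of [14] no memoryless filter avoids a loss of order $\sqrt d$ for $32\le d\le(n-f)/(f+1)$. The optimal factor in that range is exactly $\sqrt d$ for symmetric filters. For arbitrary filters it lies between $\sqrt{d/2}-2$ and $\sqrt d$, and we leave its exact value open.

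## A Appendix: Proofs of Lemmas 1–3

**Proof of Lemma 1.** *Trimmed mean.* Let $i\in\mathcal H_0$. Only $f$ of the received values come from outside $\mathcal H_0$. So the $j$-th largest value that survives trimming is at most the $j$-th largest input of $\mathcal H_0\setminus\{i\}$. Adding the agent's own input shows that $m$ times its output is at most a sum of $m$ inputs of distinct agents of $\mathcal H_0$. The lower bound is symmetric. This proves (a) and validity.

Among $N=m+f$ numbers, the sum of the $m$ largest minus the sum of the $m$ smallest equals the sum of the $f$ largest minus the sum of the $f$ smallest. Any two non-faulty agents belong to a common $\mathcal H_0$. Contraction therefore holds with $\rho=f/m<1$.

*Trimmed midpoint.* Let $[a,b]$ be the range of the non-faulty inputs. The interval spanned by each agent's surviving values lies in $[a,b]$. Since $N\ge2f+1$, it contains the $(f+1)$-th largest non-faulty input $c$. All outputs thus lie in $[(a+c)/2,(b+c)/2]$, which gives validity and $\rho=1/2$.

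*Clipped mean.* The trimmed list lies in the non-faulty range and all outputs coincide, so the rule is valid with $\rho=0$. Let $f$ faulty agents follow the protocol with a common input $\beta$. The output is continuous in $\beta$. It equals the smallest non-faulty input for sufficiently negative $\beta$, and the largest for sufficiently positive $\beta$. The intermediate value theorem gives (b). ∎

**Proof of Lemma 2.** Projection onto an interval is non-expansive. In each coordinate, the new diameter is therefore at most $\rho$ times the old diameter plus $2\zeta\eta_t$. The triangle inequality in $\mathbb R^d$ gives the first statement. For $Z=\big(\sum_{t=T}^{T'}\Delta_t^2\big)^{1/2}$, a second use of the triangle inequality gives $Z\le\Delta_T+\rho Z+2\sqrt d\,\zeta\sigma_T$. ∎

**Proof of Lemma 3.** Clearly $\gamma_1=1$. Padding $y$ with zeros shows monotonicity. For a unit vector $y$, we have $\sum_i\|y_{K_i}\|^2=m$. The Cauchy–Schwarz inequality gives $\gamma_d\le\sqrt{Nm}/m=\gamma_*$. For $d\ge N$, equality holds with $y=N^{-1/2}(e_1+\dots+e_N)$ and with $S_1,\dots,S_N$ the cyclic intervals of length $m$.

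The function $\chi(u)=1-\sqrt{1-u}$ is convex on $[0,1]$ and vanishes at $0$, so it is superadditive. Each coordinate is absent from exactly $f$ of the sets $K_i$. Using Jensen's inequality in the last step,
$$N-\sum_i\|y_{K_i}\|=\sum_i\chi\Big(\sum_{k\notin K_i}y[k]^2\Big)\ge f\sum_k\chi\left(y[k]^2\right)\ge fd\,\chi(1/d).$$
If $df\le N$, equality holds when all $y[k]=1/\sqrt d$ and the complements of the $S_k$ are disjoint. This gives the stated formula. ∎

## B Appendix: Proof of Claim 2

Let $\tau_k=s_kr[k]$. Then $0\le\tau_k\le1/2$ and $\sum_k\tau_k=\sqrt{|J|}$. With $w_k=(r-s_ke_k)/\sqrt{1-\tau_k}$, we have
$$\sum_kL_k=DI-\sum_kw_kw_k^{\mathsf T}.$$
The largest eigenvalue of $\sum_kw_kw_k^{\mathsf T}$ equals that of the Gram matrix $Y$, whose entries are
$$Y_{kl}=\frac{1-\tau_k-\tau_l+\mathbf 1_{k=l}}{\sqrt{(1-\tau_k)(1-\tau_l)}}.$$
Define $a[k]=\sqrt{1-\tau_k}$ and $b[k]=\tau_k/a[k]$. Then
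$$Y=aa^{\mathsf T}-bb^{\mathsf T}+\operatorname{diag}\Big(\frac1{1-\tau_k}\Big)\preceq\left(\|a\|^2+2\right)I=\left(D-\sqrt{|J|}+2\right)I.$$
This proves the first statement.

If $|J|=D$, then every $\tau_k$ equals $1/\sqrt D$. The entries of $Y$ are non-negative, and each row sums to
$$\frac{D-2\sqrt D+1}{1-1/\sqrt D}=D-\sqrt D.$$
This number is therefore the largest eigenvalue of $Y$, which proves the second statement. ∎
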